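\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{A Short Proof of Exact Camera Location Recovery\\ by Least Unsquared Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

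\begin{abstract}
Lerman, Shi and Zhang proved that the Least Unsquared Deviations (LUD) program recovers $n$ Gaussian camera locations from adversarially corrupted directions on the edges of a random graph $G(n,p)$. We give a short, self-contained proof of their theorem. It consists of a convexity argument, one rigidity inequality obtained from four reference cameras, and Chernoff bounds. The same proof raises the tolerated corruption from order $p^{7/3}/\log^{9/2}n$ to order $p/\sqrt{\log n}$, which is optimal for LUD, and it applies to sparser graphs.
\end{abstract}

\section{Introduction}

In Structure from Motion, a scene is reconstructed from photographs whose viewpoints are unknown \cite{survey}. Once the camera orientations have been estimated, two overlapping images reveal the direction from one camera to the other, but not the distance between them. Some of these directions are missing, and others are wrong because of false matches. The task of locating the cameras from such data was given the following form by Hand, Lee and Voroninski (HLV) \cite{HLV}.

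\textbf{The HLV model:} The true locations $\bt_1,\dots,\bt_n$ are independent standard Gaussian vectors in $\R^3$. Independently of them, a graph on $[n]=\{1,\dots,n\}$ with edge set $E$ is drawn from the Erd\H{o}s--R\'enyi distribution $G(n,p)$. The true direction of a pair $i\ne j$ is
\[
\bga^*_{ij}=\frac{\bt_i-\bt_j}{\|\bt_i-\bt_j\|}.
\]
On each edge $ij$ we observe a unit vector $\bga_{ij}=-\bga_{ji}$. An adversary, who sees the locations and the graph, selects a set $E_b\subseteq E$ of \emph{bad} edges and chooses their vectors freely. The other edges are \emph{good}, and on them $\bga_{ij}=\bga^*_{ij}$. The largest number of bad edges at a vertex is denoted by $\epsilon_b n$.

\textbf{The HLV problem:} From $E$ and the observed vectors alone, find the true locations up to a common translation and a positive scale.

\subsection{Previous Works}

\"Ozye\c{s}il and Singer \cite{OS} introduced the Least Unsquared Deviations (LUD) program
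\begin{equation}\label{eq:LUD}
\min_{\bx_i\in\R^3,\ \alpha_{ij}\in\R}\ \sum_{ij\in E}\|\bx_i-\bx_j-\alpha_{ij}\bga_{ij}\|
\quad\text{subject to}\quad \alpha_{ij}\ge1,\quad \sum_{i=1}^n\bx_i=\bzero,
\end{equation}
and saw in experiments that it can be exact despite corruption. The first proof of such behavior concerned another convex program, ShapeFit, which Hand, Lee and Voroninski \cite{HLV} showed to be exact for $\epsilon_b=O(p^5/\log^3n)$. Building on their lemmas, Lerman, Shi and Zhang \cite[Theorem 1]{LSZ} proved that, for large $n$, LUD solves the HLV problem with probability at least $1-n^{-4}$ when
\begin{equation}\label{eq:old}
C_0\,n^{-1/3}\log^{1/3}n\le p\le1
\quad\text{and}\quad
\epsilon_b\le C_1\,p^{7/3}/\log^{9/2}n,
\end{equation}
where $C_0$ and $C_1$ are absolute constants. We know of no other proof of their theorem.

Later guarantees concern methods that test the consistency of triangles in order to detect or repair bad directions \cite{AAB,CycleSync,TriDE}. For one such method, Li, Shi and Lerman \cite[Table 1]{CycleSync} obtain the range $p=\Omega(\sqrt{\log n/n})$, $\epsilon_b=O(p/\sqrt{\log n})$. The same table lists \eqref{eq:old} as the known range for LUD.

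\subsection{This Work}

We prove the theorem of \cite{LSZ} in the following stronger form.

\begin{theorem}\label{thm:main}
There are absolute constants $n_0,C_0,C_1>0$ with the following property. Let $n>n_0$ and $C_0\sqrt{\log n/n}\le p\le1$. With probability at least $1-n^{-4}$ over the locations and the graph, for every corruption with
\[
\epsilon_b\le C_1\,p/\sqrt{\log n},
\]
the program \eqref{eq:LUD} has a solution, and each solution has the form $\bx_i=c\bt_i+\bb$, $i\in[n]$, with $c>0$ and $\bb\in\R^3$.
\end{theorem}

This range contains \eqref{eq:old}, because $\log n/n\le1$, $p\le1$ and $\log n\ge1$. The proof uses no result of \cite{HLV} or \cite{LSZ}. It does use several of their ideas, and Section~\ref{sec:nov} identifies them. Appendix~\ref{sec:opt}, which is not needed for the theorem, shows that the bound on $\epsilon_b$ is optimal up to the value of $C_1$.

\section{Proof of Theorem~\ref{thm:main}}

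Section~\ref{sec:reform} rewrites the objective. Section~\ref{sec:rigid} reduces recovery to a rigidity inequality and two bounds on the short and the bad edges. Section~\ref{sec:balls} reduces that inequality to a count of common neighbors, and Section~\ref{sec:conclusion} checks the hypotheses in the HLV model. The three theorems stated along the way are proved in Sections~\ref{sec:pf2}--\ref{sec:pf4}.

The true locations are assumed distinct, as they are almost surely. We put
\[
\ell_{ij}=\|\bt_i-\bt_j\|,\qquad \rho_i=1+\|\bt_i\|,
\]
and call $\ell_{ij}$ the length of $ij$. An $n$-tuple $\bx=(\bx_1,\dots,\bx_n)$ of points of $\R^3$ is a \emph{configuration}, and $\bt$ is the true one. A sum over $E$ counts each edge once.

\subsection{Reformulation of the Problem}\label{sec:reform}

Let $f_{ij}(\bz)$ be the distance from $\bz$ to the ray $\{\alpha\bga_{ij}:\alpha\ge1\}$. This function is convex and $1$-Lipschitz. The locations that solve \eqref{eq:LUD} are the centered minimizers of the convex, translation-invariant function
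\[
F(\bx)=\sum_{ij\in E}f_{ij}(\bx_i-\bx_j).
\]
For every pair $i\neq j$, adjacent or not, let
\[
\eta_{ij}(\bx)=\|\bga^*_{ij}\times(\bx_i-\bx_j)\|,
\]
and let $\eta_{ii}(\bx)=0$. Thus $\eta_{ij}(\bx)$ is the norm of the component of $\bx_i-\bx_j$ orthogonal to $\bt_i-\bt_j$. It is unchanged if we translate $\bx$ or add to it a multiple of $\bt$. On a good edge,
\begin{equation}\label{eq:good}
f_{ij}(\bx_i-\bx_j)\ge\eta_{ij}(\bx)
\quad\text{and}\quad
f_{ij}(c\bt_i-c\bt_j)=\max\{1-c\ell_{ij},0\}\ \text{ for } c\in\R.
\end{equation}

\subsection{Exact Recovery under the Rigidity Condition}\label{sec:rigid}

The next condition says that a configuration whose edges are nearly parallel to the true ones is close to a scaled and translated copy of $\bt$.

\begin{definition}[Rigidity Condition]
The locations and the graph satisfy the rigidity condition with parameter $\lambda>0$ if every configuration can be written as $\bx_i=c\bt_i+\bb+\bv_i$, with $c\in\R$ and $\bb\in\R^3$, in such a way that
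\begin{equation}\label{eq:rigid}
\lambda\sum_{i=1}^n\frac{\|\bv_i\|}{\rho_i}\le\sum_{ij\in E}\eta_{ij}(\bx).
\end{equation}
\end{definition}

The weight $1/\rho_i$ reflects the fact that a distant camera sees most of the others within an angle of that order. Note that the condition does not involve the corruption.

\begin{theorem}\label{thm:det}
Assume the rigidity condition with parameter $\lambda$, and assume that for some $r>0$:
\begin{enumerate}
\item[(i)] each vertex $i$ meets fewer than $\lambda/(2\rho_i)$ edges that are bad or have length at most $r$;
\item[(ii)] $\displaystyle\sum_{ij\in E:\ \ell_{ij}\le r/2}\ell_{ij}>2\sum_{ij\in E_b}\ell_{ij}$.
\end{enumerate}
Then $F$ has a minimizer, and each minimizer is a translate of $c\bt$ for some $c\ge1/r$.
\end{theorem}

\subsection{Rigidity under the Four-Ball Condition}\label{sec:balls}

Let $\be_0=\bzero$ and let $\be_1,\be_2,\be_3$ be the standard basis of $\R^3$. For $m=0,1,2,3$, let $B_m$ be the ball of radius $1/10$ about $\be_m$, and let $V_m=\{i:\bt_i\in B_m\}$.

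\begin{definition}[Four-Ball Condition]
The locations and the graph satisfy the four-ball condition with parameters $\kappa,p\in(0,1]$ if all degrees are at most $2np$, each $V_m$ has at least $\kappa n$ elements, and any two distinct vertices have at least $\kappa np^2$ common neighbors in each $V_m$.
\end{definition}

\begin{theorem}\label{thm:rigid}
The four-ball condition implies the rigidity condition with $\lambda=2^{-18}\kappa^3np$.
\end{theorem}

\subsection{Conclusion of Theorem~\ref{thm:main}}\label{sec:conclusion}

The following statement contains all the probability that we need.

\begin{theorem}\label{thm:prob}
There are absolute constants $\kappa\in(0,1)$ and $C_0$ with the following property. Let $r\in(0,1]$, $n>n_0(r)$ and $C_0\sqrt{\log n/n}\le p\le1$. With probability at least $1-n^{-4}$, the four-ball condition holds with parameters $\kappa,p$, and
\begin{enumerate}
\item[(a)] $\rho_i\le6\sqrt{\log n}$ for each $i\in[n]$;
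\item[(b)] each $i\in[n]$ has at most $2r^3np/\rho_i$ neighbors $j$ with $\ell_{ij}\le r$;
\item[(c)] each $i\in V_0$ has at least $\kappa r^3np$ neighbors $j$ with $r/4\le\ell_{ij}\le r/2$.
\end{enumerate}
\end{theorem}

Fix the absolute constants $r=\kappa^2/128$ and $C_1=r^5/6$, and suppose that the event of Theorem~\ref{thm:prob} occurs. By Theorem~\ref{thm:rigid}, the rigidity condition holds with $\lambda=2^{-18}\kappa^3np\ge8r^3np$.

Consider any corruption with $\epsilon_b\le C_1p/\sqrt{\log n}$. By (a), vertex $i$ meets at most $r^5np/\rho_i$ bad edges. By (b), it therefore meets at most $3r^3np/\rho_i<\lambda/(2\rho_i)$ edges that are bad or have length at most $r$. This is hypothesis (i) of Theorem~\ref{thm:det}. Since $\ell_{ij}\le\rho_i+\rho_j$, the bad edges have total length at most $r^5n^2p$, whereas (c) gives
\begin{equation}\label{eq:short}
\sum_{ij\in E:\ \ell_{ij}\le r/2}\ell_{ij}\ \ge\ \frac12\cdot\kappa n\cdot\kappa r^3np\cdot\frac r4\ =\ 16\,r^5n^2p.
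\end{equation}
So (ii) holds too, and Theorem~\ref{thm:det} yields Theorem~\ref{thm:main}. \qed

\subsection{Novelties of This Paper}\label{sec:nov}

\textbf{Borrowed ideas:} From \cite{LSZ} we take the description of the objective by distances to rays, the removal of a multiple of $\bt$ from a perturbation, the treatment of short good edges as if they were bad, and the control of the scale by weighing short edges against bad ones. From \cite{HLV} we take the quantities $\eta_{ij}$ and the use of triangles. Step 1 of Section~\ref{sec:details} adapts the projection and the double counting in their Lemmas 4 and 6, and Step 2 contains a variant of their Lemma 2 (numbered as in the arXiv version of July 2015). Inequality \eqref{eq:rigid} is a discrete relative of the Korn and rigidity inequalities of elasticity. In that subject it is a familiar device to control a map first on the vertices of a simplex, see for example \cite{CC}, and a continuum rigidity estimate for dilations appears in \cite[Theorem 2.8]{HM}.

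\textbf{Errors measured at vertices:} Both \cite{HLV} and \cite{LSZ} compare the stretching of one edge with that of another. This leads to three cases, to counts of tetrahedra, and to estimates on angles. We bound the displacement of each vertex instead. The effect of any set of edges is then read off from its degrees.

\textbf{Four fixed balls:} The earlier proofs require the common neighbors of every pair to be ``well-distributed'', which is an inequality over all directions in $\R^3$. We only count common neighbors in four balls. The resulting bound has the right dependence on $p$ and $\rho_i$, which accounts for the larger range of $\epsilon_b$.

\textbf{No oracle scale:} In \cite{LSZ}, short edges are defined through the best scale $c^*$ of the true configuration. That scale is random and depends on the adversary. It is the subject of a uniqueness argument and of several probabilistic estimates, and the uncorrupted case is treated separately by parallel rigidity. Here the cutoff $r$ is an absolute constant, and convexity excludes all scales below $1/r$. None of those steps is needed.

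\section{Proof of Theorem~\ref{thm:det}}\label{sec:pf2}

We first compare the scales $1/r$ and $2/r$. By \eqref{eq:good}, passing from $\bt/r$ to $2\bt/r$ does not increase the term of any good edge, and decreases it by $\ell_{ij}/r$ if $\ell_{ij}\le r/2$. The term of a bad edge increases by at most $\ell_{ij}/r$. By (ii), the good edges of length at most $r/2$ have greater total length than the bad edges. Hence
\begin{equation}\label{eq:scale}
F(2\bt/r)<F(\bt/r).
\end{equation}

Now take any configuration $\bx$. After a translation, $\bx=c\bt+\bv$ with $\bv$ satisfying \eqref{eq:rigid}. Let $E'$ be the set of edges that are bad or have length at most $r$, and let $d_i$ be the number of them at $i$. For $c'\ge1/r$ and $s>0$, consider the passage from $c'\bt$ to $c'\bt+s\bv$. By \eqref{eq:good}, the term of an edge outside $E'$ goes from $0$ to at least $s\eta_{ij}(\bv)$. The term of an edge in $E'$ changes by at least
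\[
-s\|\bv_i-\bv_j\|\ \ge\ s\eta_{ij}(\bv)-2s\big(\|\bv_i\|+\|\bv_j\|\big).
\]
We sum over $E$ and apply \eqref{eq:rigid}, recalling that $\eta_{ij}(\bv)=\eta_{ij}(\bx)$. This gives
\begin{equation}\label{eq:growth}
F(c'\bt+s\bv)-F(c'\bt)\ \ge\ s\sum_{i=1}^n\Big(\frac{\lambda}{\rho_i}-2d_i\Big)\|\bv_i\|.
\end{equation}
By (i), every coefficient on the right is positive.

If $c\ge1/r$, then \eqref{eq:growth} shows that $F(\bx)>F(c\bt)$ unless $\bx=c\bt$. If $c<1/r$, choose $s\in(0,1)$ with $sc+(1-s)\,2/r=1/r$. Then \eqref{eq:scale}, \eqref{eq:growth} and convexity give
\[
F(2\bt/r)<F(\bt/r)\le F(\bt/r+s\bv)\le sF(\bx)+(1-s)F(2\bt/r),
\]
so $F(\bx)>F(2\bt/r)$. Thus every configuration is either a translate of a point of the ray $\{c\bt:c\ge1/r\}$, or strictly worse than some point of this ray.

Finally, $F$ attains a minimum on the ray. Indeed, each term of $F(c\bt)$ is convex in $c$ and either vanishes for large $c$ (if $\bga_{ij}=\bga_{ij}^*$) or tends to infinity. So $F(c\bt)$ is nondecreasing for large $c$. \qed

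\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:pf3}

\subsection{Preliminaries}

The four balls are disjoint and their union has diameter less than $2$. Let $V=V_0\cup\dots\cup V_3$. A \emph{frame} is a set $A=\{a_0,a_1,a_2,a_3\}$ with $a_m\in V_m$. Its sides $\bz_m=\bt_{a_m}-\bt_{a_0}$, $m=1,2,3$, satisfy $\|\bz_m-\be_m\|\le1/5$.

\begin{lemma}\label{lem:frame}
Let $A$ be a frame, let $\by\in\R^3$, and let $L$ be a linear map from $\R^3$ to a Euclidean space. Then its operator norm satisfies $\|L\|\le8\sum_{a\in A}\|L(\bt_a-\by)\|$.
\end{lemma}

\begin{proof}
Since $\bz_m=(\bt_{a_m}-\by)-(\bt_{a_0}-\by)$,
\[
\|L\|\le\sum_{m=1}^3\|L\be_m\|\le\frac35\|L\|+\sum_{m=1}^3\|L\bz_m\|
\le\frac35\|L\|+3\sum_{a\in A}\|L(\bt_a-\by)\|.\qedhere
\]
\end{proof}

\subsection{Details of Proof}\label{sec:details}

Fix a configuration $\bx$, write $\eta_{ij}=\eta_{ij}(\bx)$, and let
\[
S=\sum_{a\in V}\sum_{i=1}^n\eta_{ia}.
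\]
We bound $S$ by the sum over $E$, then fit $c$ and $\bb$ to one frame, and finally average over frames.

\textbf{Step 1: From edges to pairs.} Fix $a\in V$ and $i\ne a$, and put $\bw=\bga^*_{ia}\times(\bx_i-\bx_a)$, so that $\|\bw\|=\eta_{ia}$. For $k\in V\setminus\{i,a\}$, the vector $\bnu=\bga^*_{ia}\times(\bt_k-\bt_a)$ has norm at most $2$ and is orthogonal to both $\bt_i-\bt_k$ and $\bt_k-\bt_a$. Therefore
\[
|\langle\bw,\bt_k-\bt_a\rangle|=|\langle\bnu,\bx_i-\bx_a\rangle|
\le|\langle\bnu,\bx_i-\bx_k\rangle|+|\langle\bnu,\bx_k-\bx_a\rangle|
\le2(\eta_{ik}+\eta_{ka}).
\]
In each $V_m$, pick the common neighbor $k$ of $i$ and $a$ that minimizes $\eta_{ik}+\eta_{ka}$. Apply Lemma~\ref{lem:frame} to this frame, with $L\bz=\langle\bw,\bz\rangle$ and $\by=\bt_a$. Since a minimum is at most an average,
\[
\eta_{ia}\le\frac{16}{\kappa np^2}\sum_{k:\ ik,\,ka\in E}(\eta_{ik}+\eta_{ka}).
\]
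Now sum over $a$ and $i$. By the degree bound, a given edge occurs at most $4np$ times as $ik$ and at most $4np$ times as $ka$. Hence
\begin{equation}\label{eq:S}
S\le\frac{128}{\kappa p}\sum_{ij\in E}\eta_{ij}.
\end{equation}

\textbf{Step 2: Fitting one frame.} Let $A$ be any frame, and let $h$ be the sum of $\eta_{aa'}$ over its six pairs. For $m=1,2,3$, write
\[
\bx_{a_m}-\bx_{a_0}=c_m\bz_m+\bq_m\quad\text{with }\bq_m\perp\bz_m,
\]
so that $\|\bq_m\|=\eta_{a_ma_0}\le h$. For $m=2,3$ we have the identity
\[
(c_1-c_m)\,\bz_1\times\bz_m=(\bz_1-\bz_m)\times(\bx_{a_1}-\bx_{a_m})-(\bz_1-\bz_m)\times(\bq_1-\bq_m).
\]
Since $\bz_1-\bz_m=\bt_{a_1}-\bt_{a_m}$, the right side has norm at most $2h+4h$. Also, $\|\bz_1\times\bz_m\|\ge1-\frac25-\frac1{25}>\frac12$. Thus $|c_1-c_m|\le12h$. Define
\[
c=c_1,\qquad \bb=\bx_{a_0}-c\bt_{a_0},\qquad \bv_i=\bx_i-c\bt_i-\bb\quad(i\in[n]).
\]
Then $\bv_{a_0}=\bzero$ and $\bv_{a_m}=(c_m-c_1)\bz_m+\bq_m$, so $\|\bv_a\|\le25h$ for all $a\in A$.

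For any $i\in[n]$ and $a\in A$, writing $\bv_i=(\bv_i-\bv_a)+\bv_a$ gives
\[
\|\bv_i\times(\bt_a-\bt_i)\|\le\ell_{ia}\big(\eta_{ia}+\|\bv_a\|\big)\le2\rho_i(\eta_{ia}+25h).
\]
The map $L\bz=\bv_i\times\bz$ has norm $\|\bv_i\|$. So Lemma~\ref{lem:frame}, with $\by=\bt_i$, yields
\begin{equation}\label{eq:vertex}
\frac{\|\bv_i\|}{\rho_i}\le16\Big(\sum_{a\in A}\eta_{ia}+100h\Big).
\end{equation}

\textbf{Step 3: Averaging.} Choose the vertices $a_m\in V_m$ independently and uniformly. Since $|V_m|\ge\kappa n$, the expectation of $\sum_i\sum_{a\in A}\eta_{ia}$ is at most $S/(\kappa n)$, and that of $h$ is at most $S/(\kappa n)^2$. By \eqref{eq:vertex} and \eqref{eq:S}, some frame therefore gives
\[
\sum_{i=1}^n\frac{\|\bv_i\|}{\rho_i}\le\frac{16\cdot101}{\kappa^2n}\,S\le\frac{2^{18}}{\kappa^3np}\sum_{ij\in E}\eta_{ij}.
\]
This is \eqref{eq:rigid}. \qed

\section{Proof of Theorem~\ref{thm:prob}}\label{sec:pf4}

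Since $\Ex\exp(\|\bt_i\|^2/4)=2^{3/2}$, Markov's inequality gives $\Pr(\|\bt_i\|>5\sqrt{\log n})=O(n^{-6})$. So (a) fails with probability $O(n^{-5})$.

The other claims concern binomial variables. Such a variable $X$ satisfies $\Ex\,2^{X}\le e^{\Ex X}$ and $\Ex\,2^{-X}\le e^{-\Ex X/2}$, and Markov's inequality gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pr(X\ge2M)\le e^{-M/4}\ \text{ if }\Ex X\le M,
\qquad
\Pr(X\le M)\le e^{-M/4}\ \text{ if }\Ex X\ge2M.
\end{equation}

The Gaussian density is bounded below on the ball of radius $2$ about the origin. Hence there is an absolute $\kappa\in(0,1)$ such that each $B_m$ has Gaussian measure at least $4\kappa$, and each shell $\{\bz:r/4\le\|\bz-\by\|\le r/2\}$ with $\by\in B_0$ has measure at least $4\kappa r^3$. In the other direction, $\|\bz-\bt_i\|\le r$ implies $\rho_i\le2+\|\bz\|\le3e^{\|\bz\|^2/2}$. So the ball of radius $r$ about $\bt_i$ has measure at most
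\[
\frac{4\pi r^3}{3}\cdot\frac{3}{(2\pi)^{3/2}\rho_i}\le\frac{r^3}{\rho_i}.
\]
Each count below is binomial with between $n/2$ and $n$ trials, so its mean is bounded as shown.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Count $X$ & $M$ & $\Ex X$\\
\hline
degree of $i$ & $np$ & $\le M$\\
$|V_m|$ & $\kappa n$ & $\ge2M$\\
common neighbors of $i\ne j$ in $V_m$ & $\kappa np^2$ & $\ge2M$\\
count in (b), given $\bt_i$ with $\rho_i\le6\sqrt{\log n}$ & $r^3np/\rho_i$ & $\le M$\\
count in (c), given $\bt_i\in B_0$ & $\kappa r^3np$ & $\ge2M$\\
\hline
\end{tabular}
\end{center}
Take $C_0=\sqrt{28/\kappa}$. Then $M\ge28\log n$ in the third row. Since $np\ge\sqrt{n\log n}$, the other rows have $M\ge\kappa r^3\sqrt n/6$, which also exceeds $28\log n$ for $n>n_0(r)$. By \eqref{eq:chernoff}, each of these $O(n^2)$ counts violates its required bound with probability at most $n^{-7}$. The total failure probability is $O(n^{-5})$, which is at most $n^{-4}$ for large $n$. \qed

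\appendix

\section{On Optimality of the Corruption Bound}\label{sec:opt}

\begin{proposition}
Let $C_0\sqrt{\log n/n}\le p\le1$. With probability tending to $1$ as $n\to\infty$, there is a corruption with $\epsilon_b\le10p/\sqrt{\log n}$ for which no solution of \eqref{eq:LUD} has the form $\bx_i=c\bt_i+\bb$, $i\in[n]$.
\end{proposition}

\begin{proof}
Let $r=\kappa^2/128$, let $i$ maximize $\|\bt_i\|$, and let $N$ be the set of neighbors of $i$. With probability tending to $1$, the event of Theorem~\ref{thm:prob} occurs and
\[
\|\bt_i\|\ge\sqrt{\log n},\qquad \sum_{j=1}^n\rho_j\le3n,\qquad |N|\ge\frac{np}2,\qquad \sum_{j\in N}\rho_j\le4np.
\]
The first bound follows from $\Pr(\|\bt_1\|^2\ge\log n)\ge n^{-1/2}$. The second follows from the law of large numbers, as $\Ex\rho_1\le1+\sqrt3$. For the last two, condition on locations that satisfy (a) and the second bound, and use Chebyshev's inequality. Both variances are $O(np\log n)=o(n^2p^2)$.

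Set $\bga_{ij}=-\bga^*_{ij}$ on $d=\lceil9np/\sqrt{\log n}\,\rceil$ of the edges at $i$, and leave all other edges good. For large $n$ this is possible and $\epsilon_b\le10p/\sqrt{\log n}$. By (a), the bad edges have total length $O(np)$, so \eqref{eq:short} gives hypothesis (ii) of Theorem~\ref{thm:det}. Inequality \eqref{eq:scale} used only (ii), so it holds here. By convexity, $c\bt$ does not minimize $F$ if $c\le1/r$.

If $c>1/r$, put $s=c-1/r$ and move the $i$th point of $c\bt$ to $(c-s)\bt_i$. The difference along an edge $ij$ becomes $(c-s)(\bt_i-\bt_j)-s\bt_j$. By \eqref{eq:good}, the term of a good edge grows by at most $sr+s\|\bt_j\|\le s\rho_j$. The term of a bad edge was $1+c\ell_{ij}$, and it grows by at most $-s\ell_{ij}+s\|\bt_j\|\le s(2\rho_j-\|\bt_i\|)$. The total change in $F$ is at most $s(8np-d\sqrt{\log n})<0$, so again $c\bt$ is not a minimizer.
\end{proof}

\end{document}
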